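# Proto-Derivatives of Monotone Mappings with Finitely Many Smooth Branches

Claude

*Autonomous unpublished manuscript*

Consider a maximal monotone mapping on a Hilbert space whose value at each point is, locally, the convex hull of some of the values of finitely many differentiable vector fields. Nothing is assumed about the sets on which the different fields are used. We prove that the mapping is proto-differentiable at a point if the derivatives of the fields there have the same skew part, or if their remainders satisfy a Dini condition, as those of $C^{1,\alpha}$ fields do. The Dini threshold is exact: every concave modulus of continuity that violates it admits a counterexample with three fields in the plane. It follows that the proto-differentiability hypothesis in the theorem of Poliquin and Rockafellar on partial subgradients of piecewise-$C^2$ composite functions is redundant. For a finite piecewise-$C^2$ function on $\mathbb R^{n_1}\times\mathbb R^{n_2}$, convexity in the first argument alone is shown to make the partial subgradient mapping proto-differentiable.

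*Keywords:* Variational analysis, proto-derivatives, maximal monotone mappings, resolvents, partial subgradient mappings, piecewise-$C^2$ functions, Dini condition

*2020 Mathematics Subject Classification:* Primary 49J53, 47H05; Secondary 49J52, 90C31

## 1. Introduction

The solutions to an inclusion $v\in\Gamma(x)$ have definite rates of change with respect to $v$ only if the graph of $\Gamma$ settles down under magnification. Proto-differentiability, introduced by Rockafellar [1], expresses this requirement. Let $\Gamma:H\rightrightarrows H'$ act between real Hilbert spaces, let $\bar v\in\Gamma(\bar x)$, and form the sets
$$[\operatorname{gph}\Gamma-(\bar x,\bar v)]/t,\qquad t>0 .$$
Their outer limit as $t\searrow0$, in the norm topology, is the graph of a mapping $\Gamma'^{+}_{\bar x,\bar v}$. When the inner limit is the same, $\Gamma$ is *proto-differentiable* at $\bar x$ for $\bar v$, and the mapping is written $\Gamma'_{\bar x,\bar v}$.

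Our subject is the proto-differentiability of monotone mappings and of their partial versions, which describe optimality and equilibrium conditions with parameters. Monotonicity alone is not enough: the property can fail for the normal cone mapping of a convex set [2]. One therefore looks for structure that guarantees it at every point, however degenerate.

For subgradient mappings $\partial f$, the classical structure is full amenability. Poliquin [3] proved proto-differentiability in that case. Levy and Rockafellar [4] did the same for the partial subgradient mapping $\partial_1f$, which assigns to $x=(x_1,x_2)$ the subgradients of $f(\cdot,x_2)$ at $x_1$. Poliquin and Rockafellar [5] then turned to *piecewise-$C^2$* functions, whose domain is a finite union of closed sets, on each of which the function agrees with a $C^2$ function. Writing $\operatorname{proj}_1$ for the projection on the first factor, we can state their result as follows.

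**Theorem 1.1.** [5] *Let $f=g\circ F$ near $\bar x\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, where $F$ is $C^2$ and $g$ is convex and piecewise-$C^2$, with $F(\bar x)\in\operatorname{dom}g$. Suppose no nonzero $y\in N_{\operatorname{dom}g}(F(\bar x))$ has $\nabla_1F(\bar x)^*y=0$, and that*

(a) *near $F(\bar x)$, the set $\operatorname{dom}g$ is given by finitely many $C^2$ equations and inequalities satisfying the Mangasarian–Fromovitz condition;*

(b) *$\partial f$ is proto-differentiable at $\bar x$ for each of its subgradients there.*

*Then $\partial_1f$ is proto-differentiable at $\bar x$ for every $\bar v_1\in\partial_1f(\bar x)$, and*
$$(\partial_1f)'_{\bar x,\bar v_1}(w)=\bigcup\big\{\operatorname{proj}_1(\partial f)'_{\bar x,v}(w)\ \big|\ v\in\partial f(\bar x),\ \operatorname{proj}_1v=\bar v_1\big\}.\tag{1.1}$$

Assumption (b) is of the same nature as the conclusion. It was known to hold when the pieces of $g$ are polyhedral, by work of Azé and Poliquin [6], since extended by Liu and Pan [7]. Later criteria for proto-differentiability of subgradient mappings rest on parabolic regularity [8], [9] or on definability [10]. Derivative formulas for parametric constraint systems are given in [11], [12]. Piecewise-$C^2$ functions with curved pieces are known to have second derivatives along rays [13], but they need not even be stratifiable [14]. To our knowledge, (b) has not been established for them.

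Less is known for monotone mappings that do not come from a function, apart from those with piecewise polyhedral or definable graphs (for the former, see [15]). There is an additional difficulty here. A continuous function can pass from a piece $g_i$ to a piece $g_j$ only where $g_i=g_j$, and this equation locates the switching surface. For a monotone mapping there is no such equation. One knows only that the surface is normal to the jump [16].

We show that neither a function nor any knowledge of the switching surfaces is needed. The result requires two definitions.

**Definition 1.2.** A mapping $\Gamma:H\rightrightarrows H'$ is *generated* around $(\bar x,\bar v)\in\operatorname{gph}\Gamma$ by single-valued mappings $G_1,\dots,G_s$, called its *branches*, if there are index sets $I(x)\subset\{1,\dots,s\}$, possibly empty, such that
$$v\in\Gamma(x)\iff v\in\operatorname{co}\{G_i(x)\mid i\in I(x)\}\tag{1.2}$$
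for all $(x,v)$ in a neighborhood of $(\bar x,\bar v)$.

The dependence of $I(x)$ on $x$ is arbitrary. Since (1.2) is local in $v$, unbounded values such as polyhedral normal cones are allowed. A maximal monotone mapping satisfies the definition on an open set as soon as, at a dense set of points, it takes one of the values of finitely many continuous fields (Proposition 2.1).

**Definition 1.3.** A mapping $T:H\rightrightarrows H$ is *maximal hypomonotone* around $(\bar x,\bar v)$ if, near that point, its graph coincides with the graph of $\widetilde T-\rho\,\mathrm{Id}$ for some $\rho\ge0$ and some maximal monotone $\widetilde T$.

When the branches are Fréchet differentiable at $\bar x$, we put $a_i=G_i(\bar x)$, $A_i=\nabla G_i(\bar x)$ and
$$\omega(t)=\max_i\ \sup_{0<|w|\le t}\frac{|G_i(\bar x+w)-a_i-A_iw|}{|w|}.$$
We denote by $\mathcal I(w)$ the family of index sets $I$ for which there are $t_k\searrow0$ and $w_k\to w$ with $I(\bar x+t_kw_k)=I$ for all $k$. Finally, let
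$$D(w)=\bigcup_{I\in\mathcal I(w)}\Big\{\sum_{i\in I}\big[\lambda_iA_iw+\mu_i(a_i-\bar v)\big]\ \Big|\ \lambda_i\ge0,\ \mu_i\ge0,\ \sum_{i\in I}\lambda_i=1,\ \sum_{i\in I}\lambda_ia_i=\bar v\Big\}.\tag{1.3}$$

**Theorem 1.4.** *Let $T:H\rightrightarrows H$ be maximal hypomonotone around $(\bar x,\bar v)$ and generated there by branches that are Fréchet differentiable at $\bar x$. Assume one of the following:*

(i) *all the differences $A_i-A_j$ are self-adjoint;*

(ii) *$\int_0^\varepsilon\omega(t)\,dt/t<\infty$ for some $\varepsilon>0$.*

*Then $T$ is proto-differentiable at $\bar x$ for $\bar v$, and $T'_{\bar x,\bar v}=D$. If $T$ is maximal monotone, its resolvent $(\mathrm{Id}+T)^{-1}$ has one-sided derivatives in norm at $\bar x+\bar v$ in all directions.*

Condition (i) holds for gradients of $C^2$ functions. Condition (ii) holds for arbitrary $C^{1,\alpha}$ fields, and more generally for $C^1$ fields with Dini continuous derivatives. There is no assumption of independence, constant rank or transversality. The role of the Dini condition is settled by the next result.

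**Theorem 1.5.** *Let $\omega_0$ be continuous, nondecreasing and concave on $[0,\infty)$, with $\omega_0(0)=0$ and $\int_0^1\omega_0(t)\,dt/t=\infty$. There is a maximal monotone $T:\mathbb R^2\rightrightarrows\mathbb R^2$ that is not proto-differentiable at $0$ for $0\in T(0)$, although it is generated by three $C^1$ branches whose Jacobians have a multiple of $\omega_0$ as modulus of continuity.*

We come next to partial mappings. For $T$ on $H=H_1\times\mathbb R^d$, let $T_1(x)=\operatorname{proj}_1T(x)$.

**Corollary 1.6.** *Let $T$ be outer semicontinuous at $\bar x$, and let $\bar v_1\in T_1(\bar x)$. Suppose the vectors $v\in T(x)$ remain bounded for $(x,\operatorname{proj}_1v)$ near $(\bar x,\bar v_1)$. Suppose also that the hypotheses of Theorem 1.4 hold at $(\bar x,v)$ for every $v\in T(\bar x)$ with $\operatorname{proj}_1v=\bar v_1$. Then $T_1$ is proto-differentiable at $\bar x$ for $\bar v_1$, and (1.1) holds with $T_1$ and $T$ in place of $\partial_1f$ and $\partial f$.*

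**Corollary 1.7.** *In Theorem 1.1, assumption* (b) *follows from the other assumptions. Under those assumptions, both* (b) *and the conclusion hold at every point of $\operatorname{dom}f$ near $\bar x$.*

By [17, Thm. 13.40], such a function $f$ is then also twice epi-differentiable at these points, for all its subgradients.

The proto-derivative of a solution mapping can be multivalued even when solutions are unique. The next corollary gives an ordinary directional derivative. It is a counterpart, for discontinuous fields without a potential, of Shapiro's theorem on nonlinear programs [18].

**Corollary 1.8.** *Let $T$ be maximal monotone and strongly monotone on $H_1\times\mathbb R^d$, with $T(x)=\operatorname{co}\{G_i(x)\mid i\in I(x)\}\neq\emptyset$ for all $x$ near $\bar x$. Let the finitely many branches be Fréchet differentiable at $\bar x$ and satisfy* (i) *or* (ii). *If $\bar v_1\in T_1(\bar x)$ and $\pi\in\mathbb R^d$, then for small $t\ge0$ the inclusion $\bar v_1\in T_1(x_1,\bar x_2+t\pi)$ has exactly one solution $x_1(t)$, and this solution has a right derivative at $t=0$.*

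These corollaries use monotonicity or hypomonotonicity in both arguments. For general mappings, monotonicity in $x_1$ alone will not do. Indeed, $(x_1,x_2)\mapsto\partial|\cdot|(x_1-c(x_2))$ has the constant branches $\pm1$, but fails to be proto-differentiable if $c$ is Lipschitz and lacks a one-sided derivative somewhere. For partial subgradients of piecewise-$C^2$ functions, however, the joint assumption can be dropped, and amenability with it.

**Theorem 1.9.** *Let $f$ be finite and piecewise-$C^2$ on a neighborhood of $\bar x\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, and convex there in $x_1$ for each $x_2$. Then $\partial_1f$ is proto-differentiable at $\bar x$ for every $\bar v\in\partial_1f(\bar x)$. Its proto-derivative is given by (1.3), the branches being the partial gradients of the pieces.*

The results concern mappings with locally polyhedral values, so they do not cover general second-order cone or semidefinite constraints. Note also that the family $\mathcal I(w)$ in (1.3) depends on the mapping itself, and not only on the $a_i$ and $A_i$.

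## 2. Proof Developments

We use standard facts about maximal monotone mappings, for which see [19]. Their values are convex, and their graphs are closed under strong convergence in one variable combined with weak convergence in the other. By Minty's theorem, a monotone $T$ is maximal exactly when $J=(\mathrm{Id}+T)^{-1}$ is everywhere defined. In that case $|Jz-Jz'|^2\le\langle Jz-Jz',z-z'\rangle$, and both $J$ and $\mathrm{Id}-J$ are nonexpansive.

The first proposition is a counterpart for monotone mappings of [5, Prop. 2.1].

**Proposition 2.1.** *Let $T$ be maximal monotone and let $G_1,\dots,G_s$ be continuous on an open set $O$. Suppose $I(x):=\{i\mid G_i(x)\in T(x)\}$ is nonempty on a dense subset of $O$. Then $T(x)=\operatorname{co}\{G_i(x)\mid i\in I(x)\}\ne\emptyset$ for every $x\in O$.*

**Proof.** Given $x\in O$ and $w\in H$, choose $t_k\searrow0$, $w_k\to w$ and a single index $i\in I(x+t_kw_k)$. Then $i\in I(x)$, since the graph is closed. For $v\in T(x)$, monotonicity yields $\langle v,w\rangle\le\langle G_i(x),w\rangle$ in the limit. Thus $v$ cannot be separated from the convex hull. The opposite inclusion follows from the convexity of $T(x)$. □

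The next proposition needs no monotonicity. Part (a) replaces the induction in [5] by the closedness of finitely generated cones. Related polyhedral arguments appear in [4], [12].

**Proposition 2.2.** *Let $\Gamma$ be generated around $(\bar x,\bar v)$ by branches that are Fréchet differentiable at $\bar x$.*

(a) *Let $\Pi$ be a bounded linear mapping. If $t_k\searrow0$, $w_k\to w$, $v_k\in\Gamma(\bar x+t_kw_k)$, $v_k\to\bar v$ and $\Pi(v_k-\bar v)/t_k\to\eta$, then $\eta\in\Pi D(w)$.*

(b) *$\Gamma'^{+}_{\bar x,\bar v}=D$.*

(c) *If $\operatorname{gph}\Gamma$ is closed, there is $L>0$ such that $\operatorname{dist}(v,\Gamma(\bar x))\le L|x-\bar x|$ for all $(x,v)\in\operatorname{gph}\Gamma$ near $(\bar x,\bar v)$.*

**Proof.** In (a), put $x_k=\bar x+t_kw_k$. Along a subsequence, $I(x_k)=I$ is constant and $v_k=\sum_{i\in I}\lambda_i^kG_i(x_k)$ with convex weights $\lambda^k\to\lambda$. Then $\sum\lambda_ia_i=\bar v$ and
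$$\frac{v_k-\bar v}{t_k}=\sum_{i\in I}\lambda_i^k\,\frac{G_i(x_k)-a_i}{t_k}+\sum_{i\in I}\frac{\lambda_i^k}{t_k}(a_i-\bar v).\tag{2.1}$$
The first sum tends to $\sum\lambda_iA_iw$. The image of the second under $\Pi$ therefore converges, and its limit lies in the closed cone generated by the vectors $\Pi(a_i-\bar v)$, $i\in I$. This proves (a) and the inclusion $\subset$ in (b).

Conversely, take $I$, $\lambda$, $\mu$ as in (1.3), with sequences $t_k$, $w_k$ realizing $I$. For large $k$, the weights $\lambda^k=(1-t_k\sum_j\mu_j)\lambda+t_k\mu$ are convex and define vectors $v_k\in\Gamma(x_k)$. For them the second sum in (2.1) equals $\sum\mu_i(a_i-\bar v)$. This completes (b).

In (c), there are only finitely many index sets. So when $x$ is close enough to $\bar x$, the set $I=I(x)$ also occurs along some sequence $x_k\to\bar x$. Write $v=\sum_{i\in I}\lambda_iG_i(x)$ and $v^0=\sum_{i\in I}\lambda_ia_i$, so that $|v-v^0|\le L|x-\bar x|$. As $v^0$ is near $\bar v$, (1.2) gives $\sum\lambda_iG_i(x_k)\in\Gamma(x_k)$ for large $k$. Hence $v^0\in\Gamma(\bar x)$. □

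The real task is to show that the outer limit is a full limit. The following estimate will let us move $\bar v$ into general position within its face of $T(\bar x)$. We write $P_V$ for the orthogonal projection on $V$.

**Proposition 2.3.** *Let $T$ be maximal monotone with resolvent $J$. Let $V$ be a closed subspace and $\sigma>0$, and suppose $T(0)$ contains all $y\in V$ with $|y|\le2\sigma$. If $y,y'\in V$ have norms at most $\sigma$, then*
$$\sigma|P_Vx|\le\langle v-y,x\rangle\quad\text{for all }(x,v)\in\operatorname{gph}T,\tag{2.2}$$
$$|J(y+z)-J(y'+z)|^2\le(2/\sigma)\,|y-y'|\,|z|^2\quad\text{for all }z\in H.\tag{2.3}$$

**Proof.** Monotonicity gives $\langle v-y-y'',x\rangle\ge0$ for all $y''\in V$ with $|y''|\le\sigma$, which is (2.2). For $x=J(y+z)$, it follows that $\sigma|P_Vx|\le\langle z-x,x\rangle\le|z|^2$. The same bound holds for $x'=J(y'+z)$. Now (2.3) results from $|x-x'|^2\le\langle y-y',x-x'\rangle$. □

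The central step concerns a monotone mapping that is everywhere close to one of finitely many linear mappings. We show that along some ray it eventually stops switching among them.

**Proposition 2.4.** *Let $O$ be a nonempty open subset of the unit ball of a Hilbert space $U$, and let $B_1,\dots,B_m$ be distinct bounded linear operators on $U$. On the set $\{tw\mid w\in O,\ 0<t<\bar t\,\}$, let $r$ be a single-valued monotone mapping and $\ell$ an index-valued function, with*
$$|r(tw)-tB_{\ell(tw)}w|\le t\,\delta(t),\tag{2.4}$$
*where $\delta$ is nondecreasing and $\delta(t)\to0$ as $t\searrow0$. Assume that all $B_i-B_j$ are self-adjoint, or that $\delta(t)/t$ is integrable near $0$. Then for some $w\in O$ the index $\ell(tw)$ is constant for all small $t$.*

**Proof.** Let $q_i(w)=\langle B_iw,w\rangle$. A nonzero quadratic form or linear operator cannot vanish on an open set. After shrinking $O$, we may therefore assume that any two different forms among the $q_i$ differ at every point of $O$, and that
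$$|(B_i-B_j)w|\ge c>0\quad\text{for }w\in O,\ i\ne j.$$

*Step 1: the quadratic form stabilizes on each ray.* Fix $w\in O$. The function $\varphi(t)=\langle r(tw),w\rangle$ is nondecreasing, and $|\varphi(t)/t-q_{\ell(tw)}(w)|\le\delta(t)$. Suppose $\varphi(t)/t$ has no limit at $0$. Choose $\alpha$ strictly between its lower and upper limits and different from every $q_i(w)$. There are then arbitrarily small $t_1<t_2$ with $\varphi(t_1)>\alpha t_1$ and $\varphi(t_2)<\alpha t_2$. Since $\varphi$ is nondecreasing, the point
$$t^*=\sup\{t\in[t_1,t_2]\mid\varphi(t)>\alpha t\}$$
satisfies $\varphi(t^*)=\alpha t^*$. This is impossible once $\delta(t^*)<\min_i|\alpha-q_i(w)|$.

The limit thus exists, and the form $q_{\ell(tw)}$ is the same for all small $t$. If the differences $B_i-B_j$ are self-adjoint, the form determines the index and we are done. Assume from now on that $\delta(t)/t$ is integrable.

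By Baire's theorem, after shrinking $O$ and $\bar t$ again, there are a form $q$ and a dense subset $E$ of $O$ with $q_{\ell(tw)}=q$ for all $w\in E$ and $t<\bar t$.

*Step 2: an exclusion rule.* Let $b>0$ bound the norms of the $B_i$. Suppose $0\le h\le\frac12$, $\kappa>0$ and $t<\bar t$ satisfy
$$c\kappa/4>b(2\kappa+h)^2+2\delta(t)(2\kappa+h).\tag{2.5}$$
Let $w'\in E$, let $j=\ell((1-h)tw')$, and let $i\ne j$. Denote by $\nu$ the unit vector in the direction of $(B_j-B_i)w'$. We claim that
$$\ell(tw)\ne i\quad\text{for all }w\in E\text{ with }|w-w'-\kappa\nu|<\kappa/2.\tag{2.6}$$

Suppose such a $w$ has $\ell(tw)=i$, and put $d=w-(1-h)w'$. Monotonicity between $tw$ and $(1-h)tw'$, together with (2.4), gives
$$0\le\langle B_id,d\rangle+(1-h)\langle(B_i-B_j)w',d\rangle+2\delta(t)|d|.$$
Because $q_i=q_j$, the vector $(B_i-B_j)w'$ is orthogonal to $w'$. Therefore
$$(1-h)\langle(B_j-B_i)w',w-w'\rangle\le b|d|^2+2\delta(t)|d|.$$
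The left side is at least $c\kappa/4$, while $|d|\le2\kappa+h$. This contradicts (2.5).

*Step 3: the index is constant on a ball of fixed radius.* Fix an open ball in $O$ whose radius $\beta_0$ is so small that (2.5) holds with $h=0$ for all $\kappa\le\beta_0$ and all small $t$. Fix such a $t$.

Suppose that $w\mapsto\ell(tw)$ takes at least two values on the points of $E$ in an open sub-ball of radius $\beta$. Choose $w'\in E$ within $\beta/4$ of the center, and choose one of these values $i\ne\ell(tw')$. By (2.6) with $\kappa=\beta/2$, the sub-ball contains a ball of radius $\beta/4$ in which no point of $E$ has index $i$.

After fewer than $m$ such steps, only one value is left. Thus for every small $t$ there is a ball in $O$ of radius $\beta_1=4^{-m}\beta_0$ in which $\ell(tw)$ is the same for all $w\in E$.

*Step 4: this index persists down to the origin.* Put
$$\kappa_k=\frac{40}{ck}\Big(\frac bk+\delta(1/k)\Big).$$
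For large $k$ we have $\kappa_k\le1/k$, so that (2.5) holds with $t=1/k$, $\kappa=\kappa_k$ and any $h\in[0,1/k]$. The integrability assumption gives $\sum\kappa_k<\infty$.

Suppose $\ell(w/k)=i$ for all $w\in E$ in a ball $\mathbb B(\bar w,\beta)\subset O$. Then
$$\ell(t'w')=i\quad\text{for }w'\in E\cap\mathbb B(\bar w,\beta-2\kappa_k),\quad \tfrac1{k+1}\le t'\le\tfrac1k .$$
Otherwise (2.6), with $h=1-kt'$, would exclude the index $i$ from a ball inside $\mathbb B(\bar w,\beta)$, and that ball meets $E$.

Now choose a large $k_0$ with $\sum_{k\ge k_0}\kappa_k<\beta_1/4$, and start from the ball $\mathbb B(\bar w,\beta_1)$ that Step 3 provides for $t=1/k_0$. By induction, $\ell(tw)$ has one and the same value for all $t\le1/k_0$ and all $w\in E\cap\mathbb B(\bar w,\beta_1/2)$. □

To bring Theorem 1.4 into this setting, we eliminate the directions in which $T$ has jumps of order one. The splitting is in the spirit of the $\mathcal{VU}$-decomposition of convex functions [20].

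**Proof of Theorem 1.4.** Adding a multiple of the identity affects neither the hypotheses on the branches nor proto-differentiability. We may thus assume that $T$ is maximal monotone, with resolvent $J$, and that $\bar x=\bar v=0$. It suffices to show that
$$\lim_{t\searrow0}J(tz)/t\quad\text{exists in norm for every }z\in H.\tag{2.7}$$
Indeed, let $(x_k,v_k)\in\operatorname{gph}T$ with $(x_k,v_k)/t_k\to(w,\eta)$, and put $z=w+\eta$. Since $J$ is nonexpansive, the limit in (2.7) must be $w$. The graph points $(J(tz),tz-J(tz))$ then place $(w,\eta)$ in the inner limit. The formula for the derivative comes from Proposition 2.2(b).

Near $0$ the convex set $T(0)$ coincides with a polytope. Hence it coincides near $0$ with a finitely generated cone $C\supset T(0)$. Let
$$V=C\cap(-C),\qquad U=V^\perp,\qquad K=\{w\mid\langle w,v\rangle\le0\text{ for all }v\in C\}.$$
The subspace $V$ is finite-dimensional, and Proposition 2.3 applies to it for some $\sigma>0$. The cone $C\cap U=P_UC$ is finitely generated and pointed, so $K\subset U$ has nonempty interior relative to $U$.

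Call $y\in V$ *generic* if every affine hull of a subset of the $a_i$ that contains $y$ contains all of $V$. The nongeneric points lie in finitely many proper affine subspaces of $V$. For small $y\in V$, the mapping $T-y$ satisfies our hypotheses at $(0,0)$, with the same cone $C$ and with resolvent $J(y+\cdot)$. By (2.3), $J(y+tz)/t$ tends to $J(tz)/t$ as $y\to0$, *uniformly in $t$*. It is therefore enough to prove (2.7) for $T-y$ with $y$ generic. In other words, we may assume that $0$ is generic.

Estimate (2.3) also gives $J(tz)-J(tP_Uz)=o(t)$, so only $z\in U$ need be considered. Define $R:U\rightrightarrows U$ by
$$\operatorname{gph}R=\{(P_Ux,P_Uv)\mid(x,v)\in\operatorname{gph}T,\ P_Vv=-P_Vx\}.$$
For two such pairs,
$$\langle P_U(v-v'),P_U(x-x')\rangle=\langle v-v',x-x'\rangle+|P_V(x-x')|^2\ge0 .$$
Taking $x=Jz$ with $z\in U$ shows that $\mathrm{Id}+R$ is onto $U$. Hence $R$ is maximal monotone, and $0\in R(0)$. Each $(u,p)\in\operatorname{gph}R$ comes from exactly one pair $(x,v)$, namely $x=J(u+p)$ and $v=u+p-x$. We call this pair its *lift*. By nonexpansiveness and (2.2),
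$$|x|,|v|\le|u+p|,\qquad\sigma|P_Vx|\le\langle v,x\rangle\le|u|\,|p|.\tag{2.8}$$

Fix a ball $O$, open in $U$ and contained in the unit ball, such that for some $\gamma>0$ all points of $U$ within distance $\gamma$ of $O$ belong to $K$.

**Claim 2.5.** *There is $M$ such that, for all small $t$ and all $w\in O$, the set $R(tw)$ is nonempty and its elements have norm at most $Mt$.*

**Proof of Claim 2.5.** Take $L$ from Proposition 2.2(c), and let $M=2L(1+1/\gamma)$. We show first that, for small $t$, $w\in O$ and $(u,p)\in\operatorname{gph}R$,
$$|u|\le t,\quad\langle p,w\rangle\ge0,\quad|p|\le(M+1)t\quad\Longrightarrow\quad|p|\le Mt.\tag{2.9}$$
By (2.8), the lift $(x,v)$ is near the origin and $|x|\le2t$. Thus $\operatorname{dist}(v,C)\le2Lt$. Projecting on $U$, we get $p=k+e$ with $k\in C\cap U$ and $|e|\le2Lt$. The choice of $O$ gives $\langle k,w\rangle\le-\gamma|k|$. Hence $0\le\langle p,w\rangle\le-\gamma|k|+2Lt$, and (2.9) follows.

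For $\mu>0$, let $u_\mu=(\mathrm{Id}+\mu R)^{-1}(tw)$ and $p_\mu=(tw-u_\mu)/\mu\in R(u_\mu)$. Then $|u_\mu|\le t$ and
$$\langle p_\mu,tw\rangle=\langle p_\mu,u_\mu\rangle+\mu|p_\mu|^2\ge0 .$$
The vector $p_\mu$ depends continuously on $\mu$ and tends to $0$ as $\mu\to\infty$. By (2.9), therefore, $|p_\mu|\le Mt$ for all $\mu$. As $\mu\searrow0$ we have $u_\mu\to tw$, and a weak cluster point of $p_\mu$ is an element of $R(tw)$ of norm at most $Mt$.

Every $p\in R(tw)$ has $\langle p,w\rangle\ge0$. So by (2.9) the convex set $R(tw)$ has no element with norm in $(Mt,(M+1)t]$, and hence none of larger norm. □

**Claim 2.6.** *There are finitely many operators of the form $B=P_U\sum_i\theta_iA_i|_U$, with convex weights $\theta_i$, that have the following property. For small $t$ and $w\in O$, one can select $r(tw)\in R(tw)$ and one of these operators $B$ so that*
$$|r(tw)-tBw|\le M't\,(t+\omega(2t)),$$
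*where $M'$ is independent of $t$ and $w$. The family of operators does not depend on $O$.*

**Proof of Claim 2.6.** Let $u=tw$. Choose $p\in R(u)$, with lift $(x,v)$. By (2.8) and Claim 2.5, $|x-u|\le Mt^2/\sigma$. Consider the polytope $\Lambda$ of convex weights $\lambda$ supported in $I(x)$ for which
$$v_\lambda:=\sum\lambda_iG_i(x)\quad\text{satisfies}\quad P_Vv_\lambda=-P_Vx .$$
The vectors $v_\lambda$, $\lambda\in\Lambda$, form a convex set containing $v$. Whenever $|P_Uv_\lambda|\le(M+1)t$, the pair $(x,v_\lambda)$ lies in the neighborhood where (1.2) holds. Then $P_Uv_\lambda\in R(u)$, and so $|P_Uv_\lambda|\le Mt$. By convexity, these conclusions hold for every $\lambda\in\Lambda$.

Choose a vertex $\lambda$ of $\Lambda$, and set $r(u)=P_Uv_\lambda$. The support $S$ of $\lambda$ has at most $\dim V+1$ elements. Moreover,
$$\sum_{i\in S}\lambda_ia_i=v_\lambda+O(t)=O(t).$$
There are only finitely many possible sets $S$, so for small $t$ this forces $0\in\operatorname{co}\{a_i\mid i\in S\}$. Since $0$ is generic, the affine hull of these $a_i$ contains $V$. Counting dimensions, we see that they form an affine basis of $V$.

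Let $\theta^S$ be the barycentric coordinates of $0$ in this basis. Then $\lambda=\theta^S+O(t)$, and $P_Ua_i=0$ for $i\in S$. Consequently
$$r(u)=\sum_{i\in S}\lambda_iP_U\big(G_i(x)-a_i\big)=P_U\sum_{i\in S}\theta_i^SA_iu+O(t^2)+O(t\,\omega(2t)).$$
All the estimates are uniform in $w$, and the choices depend on $u$ only. □

The selection $r$ is monotone because $R$ is. Under (i), the differences of the operators $B$ are self-adjoint. Under (ii), the function $\delta(t)=M'(t+\omega(2t))$ has $\delta(t)/t$ integrable near $0$. Proposition 2.4 therefore applies.

Since $O$ can be placed in any open part of $K$ inside the unit ball, and $K$ is a cone, we obtain a dense subset $K_0$ of $K$ with the following property. For every $w\in K_0$ there is a vector $\eta(w)$ such that
$$R(tw)\ni t\,\eta(w)+o(t)\quad\text{as }t\searrow0,\qquad|\eta(w)|\le\max_i\|A_i\|\,|w|.\tag{2.10}$$

Now fix $z\in U$ and put $w_t=P_UJ(tz)/t$. Then $|w_t|\le|z|$ and $t(z-w_t)\in R(tw_t)$. By (2.8), $P_VJ(tz)=O(t^2)$. It remains to prove that $w_t$ converges.

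For $v\in T(0)$, monotonicity gives $\langle v,J(tz)\rangle\le\langle tz-J(tz),J(tz)\rangle\le t^2|z|^2$. All weak cluster points of $w_t$ therefore lie in $K$. For $w\in K_0$, the monotonicity of $R$ and (2.10) give
$$|w_t-w|^2\le\langle z-w-\eta(w),\,w_t-w\rangle+o(1).\tag{2.11}$$
If $w_t$ did not converge, there would be $\varepsilon>0$ and sequences $t_k,t_k'\searrow0$ with $|w_{t_k}-w_{t_k'}|\ge\varepsilon$. We may assume that the midpoints of these pairs converge weakly to some $\hat w\in K$. Adding (2.11) for $t_k$ and $t_k'$ and passing to the limit, we find
$$\varepsilon^2/2\le2\,\langle z-w-\eta(w),\,\hat w-w\rangle\quad\text{for all }w\in K_0 .$$
Letting $w\to\hat w$ in $K_0$ gives a contradiction. This proves (2.7) and the theorem. □

The counterexample is built on a classical phenomenon: a $C^1$ perturbation of a star node can have trajectories with no limiting direction [21, Ch. 15]. We use such a trajectory as a switching curve.

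**Proof of Theorem 1.5.** We may assume $\omega_0\le1$. Let $\theta(t)=\int\omega_0(t\tau)\chi(\tau)\,d\tau$, where $\chi$ is a smooth probability density supported in $[\frac12,1]$. Then $\omega_0/2\le\theta\le\omega_0$, and $|t^k\theta^{(k)}(t)|\le c_k\omega_0(t)$ for each $k$. For $t>0$ put
$$m(t)=\tfrac12\sin\int_t^1\frac{\theta(\tau)}{\tau}\,d\tau,\qquad e(t)=t^2m'(t),$$
and let $e(t)=0$ for $t\le0$. The function $m$ takes both values $\pm\frac12$ arbitrarily near $0$.

For $k\ge1$, the quantity $|t^km^{(k)}(t)|$ is bounded by a multiple of $\omega_0(t)$. So are $|e(t)|/t$, $|e'(t)|$ and $t|e''(t)|$. It follows that $e$ is $C^1$ and Lipschitz, and that $e'$ has a multiple of $\omega_0$ as modulus of continuity. To check the last assertion for $0\le t'<t$, use the bound on $e''$ and concavity when $t\le2t'$, and the bound on $e'$ otherwise.

Let
$$Q=\{x\in\mathbb R^2\mid x_1>0,\ x_2>x_1m(x_1)\},\qquad Z(x)=\big(-\min\{x_1,x_2\}-e(x_1),\ x_1\big).$$
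The field $Z$ is Lipschitz and vanishes on the vertical part of $\partial Q$. At a point $(t,tm(t))$ of the curved part, it equals $t\,(-(tm(t))',1)$, a positive multiple of the inner unit normal $\nu$.

The distributional Jacobian of $1_QZ$ is the bounded function $1_Q\nabla Z$ plus the measure $Z\nu^{\top}\mathcal H^1$ on $\partial Q$. By what was just observed, this measure is positive semidefinite. For large $N$, the mollifications of $x\mapsto Nx+1_Q(x)Z(x)$ are therefore monotone, and so is this field itself on the complement of $\partial Q$.

Let $T$ be a maximal monotone extension of that restriction. By Proposition 2.1, $T$ is single-valued off $\partial Q$ and is generated everywhere by
$$Nx,\qquad Nx+(-x_2-e(x_1),\,x_1),\qquad Nx+(-x_1-e(x_1),\,x_1).$$
In particular $T(0)=\{0\}$.

Take $w=(1,0)$. Along $t_k\searrow0$ with $m(t_k)=\frac12$, we have $T(t_kw)=\{Nt_kw\}$. So $(w,Nw)$ lies in the outer limit. Along $t_k\searrow0$ with $m(t_k)=-\frac12$, every sequence $w_k\to w$ eventually has $t_kw_k\in Q$, because $tm'(t)$ is bounded. Then $T(t_kw_k)/t_k\to Nw+(0,1)$. Thus $(w,Nw)$ is not in the inner limit. □

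**Proof of Corollary 1.6.** By Theorem 1.4, the union in (1.1) lies in the inner limit for $T_1$. Conversely, suppose $v_k\in T(\bar x+t_kw_k)$ with $t_k\searrow0$, $w_k\to w$ and $(\operatorname{proj}_1v_k-\bar v_1)/t_k\to\eta$. The second components of the $v_k$ are bounded in $\mathbb R^d$. Along a subsequence, then, $v_k\to v\in T(\bar x)$ with $\operatorname{proj}_1v=\bar v_1$. Proposition 2.2(a), with $\Pi=\operatorname{proj}_1$, gives $\eta\in\operatorname{proj}_1T'_{\bar x,v}(w)$. □

**Proof of Corollary 1.7.** Both constraint qualifications persist at nearby points of $\operatorname{dom}f$, so it suffices to treat $\bar x$.

The function $f$ is strongly amenable, hence prox-regular and subdifferentially continuous. Around any $(\bar x,v)\in\operatorname{gph}\partial f$, some localization of $\partial f+\rho\,\mathrm{Id}$ is therefore monotone and has a resolvent defined on a full neighborhood [17, 13.32, 13.36, 13.37]. It then agrees locally with any of its maximal monotone extensions. Thus $\partial f$ satisfies Definition 1.3.

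Let $g_i$ be the pieces of $g$ at $F(\bar x)$, and let $h_j$ be the constraint functions in (a). By [5, Prop. 2.1], $\partial g(u)$ is the sum of $N_{\operatorname{dom}g}(u)$ and the convex hull of certain of the $\nabla g_i(u)$. By the chain rule [17, 10.6], we have $\partial_1f=\operatorname{proj}_1\partial f$ near $\bar x$, and $\partial f(x)$ consists of the vectors
$$v=\sum_i\lambda_i\nabla(g_i\circ F)(x)+\sum_j\mu_j\nabla(h_j\circ F)(x).\tag{2.12}$$
Here $\lambda$ ranges over the convex weights on an index set depending on $x$. Each $\mu_j$ is free for an equation, nonnegative for an active inequality, and zero for an inactive one.

If $x\to\bar x$ while $\operatorname{proj}_1v$ stays bounded, then $\mu$ stays bounded. Otherwise a normalized limit $\bar\mu\ne0$ would give
$$y=\sum\bar\mu_j\nabla h_j(F(\bar x))\in N_{\operatorname{dom}g}(F(\bar x)),\qquad\nabla_1F(\bar x)^*y=0 .$$
Then $y=0$, and the Mangasarian–Fromovitz condition would force $\bar\mu=0$.

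This bound gives the boundedness and outer semicontinuity required in Corollary 1.6. It also lets us impose $|\mu_j|\le M$ in (2.12) around any given $(\bar x,v)$, for a suitable $M$. So $\partial f$ is generated there by the gradients of the $C^2$ functions $(g_i+\sum_j\mu_jh_j)\circ F$ with $\mu_j\in\{0,\pm M\}$. Theorem 1.4(i) yields (b), and Corollary 1.6 yields (1.1). □

**Proof of Corollary 1.8.** Uniqueness follows from strong monotonicity. Assume $\bar x=0$, $\bar v_1=0$ and $|\pi|=1$. Restrict $T$ to the subspace $H_1\times\mathbb R\pi$ and project its values on that subspace. The resulting mapping is maximal monotone by the sum theorem [22], since $0\in\operatorname{int}\operatorname{dom}T$. It inherits the other hypotheses. We may therefore take $d=1$ and $\pi=1$.

Let $\bar y$ be the largest number with $(0,\bar y)\in T(0)$, and let $\alpha>0$ be a modulus of strong monotonicity. Up to scaling, $T^{-1}$ is the resolvent of $T/\alpha-\mathrm{Id}$. Theorem 1.4 thus gives
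$$\big(\xi(\theta),\tau(\theta)\big):=T^{-1}(0,\bar y+\theta)=\theta\,(\xi',\tau')+o(\theta)\quad\text{as }\theta\searrow0 .$$
Since $T(0)$ is a polytope, its distance from $(0,\bar y+\theta)$ is at least a positive multiple of $\theta$. By Proposition 2.2(c), $(\xi',\tau')\ne0$. Strong monotonicity then gives $\tau'\ge\alpha|(\xi',\tau')|^2>0$.

The function $\tau$ is continuous, so every small $t>0$ equals $\tau(\theta)$ for some $\theta$ that tends to $0$ with $t$. Then $x_1(t)=\xi(\theta)$ solves the inclusion, and $x_1(t)/t\to\xi'/\tau'$. □

For Theorem 1.9, function values must make up for the lack of monotonicity in $x_2$. We use the facts that semialgebraic sets have finitely many connected components, which are semialgebraic, and that the class is closed under quantification [23].

**Proposition 2.7.** *Let $f$ be finite and piecewise-$C^2$ near $0\in\mathbb R^n$. For every $\varepsilon>0$ there is a semialgebraic function $\phi$, not necessarily continuous, with $|f(x)-\phi(x)|\le\varepsilon|x|^2$ on a ball around $0$.*

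**Proof.** Near $0$, the function $f$ is continuous and takes at each point the value of one of the $C^2$ functions $f_1,\dots,f_s$. Let $p_i$ be their second-order Taylor polynomials at $0$. Put $\delta=\varepsilon/(2s)$, and choose a ball on which $|f_i(x)-p_i(x)|\le\delta|x|^2$ for all $i$.

For each $x$, form the graph on $\{1,\dots,s\}$ in which $i$ and $j$ are adjacent when $|p_i(x)-p_j(x)|\le2\delta|x|^2$. Partition the ball into finitely many connected semialgebraic sets $X$ on which this graph is constant.

To each component of the graph, associate the set of $x\in X$ at which $f(x)=f_i(x)$ for some $i$ in that component. These sets are relatively closed and cover $X$. They are disjoint, because $f_i(x)=f_j(x)$ makes $i$ and $j$ adjacent. Hence one of them is all of $X$. Set $\phi=p_j$ on $X$, for an index $j$ in the corresponding component. The error is at most $(2s-1)\delta|x|^2$. □

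**Proof of Theorem 1.9.** For fixed $x_2$, the function $f(\cdot,x_2)$ agrees locally with one of its pieces on a dense open set. By Proposition 2.1, $\partial_1f$ is therefore generated by the partial gradients of the pieces. In view of Proposition 2.2(b), only the existence of the limit has to be proved.

Assume $\bar x=0$ and $\bar v=0$. Let $\eta\in(\partial_1f)'^{+}_{0,0}(w)$, and fix $\varepsilon\in(0,\frac14)$. Call $t>0$ *$\alpha$-admissible* for a function $\psi$ if there are $w'$ and $\eta'$, within $\varepsilon$ of $w$ and $\eta$ respectively, such that
$$\psi\big(tw'+t(\xi,0)\big)\ge\psi(tw')+t^2\langle\eta',\xi\rangle-\alpha t^2\quad\text{whenever }|\xi|\le1.\tag{2.13}$$
By convexity in $x_1$, there are arbitrarily small $t$ that are $0$-admissible for $f$.

Use Proposition 2.7 to choose a semialgebraic $\phi$ with $|f(x)-\phi(x)|\le\varepsilon|x|^2/(|w|+2)^2$ near $0$. For small $t$, the functions $f$ and $\phi$ differ by at most $\varepsilon t^2$ at the points occurring in (2.13). So there are arbitrarily small $t$ that are $2\varepsilon$-admissible for $\phi$. The set of such $t$ is semialgebraic, and hence contains an interval $(0,t_0)$. It follows that *every* small $t$ is $4\varepsilon$-admissible for $f$.

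For such a $t$, with its $w'$ and $\eta'$, minimize
$$t^{-2}f\big(tw'+t(\xi,0)\big)-\langle\eta',\xi\rangle+|\xi|^2\quad\text{over }|\xi|\le1 .$$
Comparison with $\xi=0$ shows that the minimizer has $|\xi|^2\le4\varepsilon<1$. It is thus an interior point, and
$$t(\eta'-2\xi)\in\partial_1f\big(tw'+t(\xi,0)\big).$$
For all small $t$, then, the distance from $(w,\eta)$ to $t^{-1}\operatorname{gph}\partial_1f$ is at most $2\varepsilon+6\sqrt\varepsilon$. Since $\varepsilon$ was arbitrary, $(w,\eta)$ belongs to the inner limit. □
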